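\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{The optimal worst-case accuracy of memory-restricted\\ rank-one eigenvalue updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online PCA algorithm ROIPCA saves memory by replacing the unknown eigenvalues in a rank-one update by a single number. When these eigenvalues lie in a known interval of radius $\delta$, the updated eigenvalues have error $O(\delta)$. In this paper, we determine how far any randomized one-pass algorithm can reduce this error. We consider worst-case streams of polynomial length in dimension $d\to\infty$, followed by one update for which the previous leading eigenpairs are given exactly. With $d^\alpha$ bits of memory, where $2-\frac1j<\alpha<2-\frac1{j+1}$ and $j\ge1$ is an integer, the optimal error tends to the value of a one-dimensional moment problem, and this value has order $\delta^{2j+1}$. Thus, third order accuracy is possible in nearly linear memory, and the next improvements occur at $d^{3/2},d^{5/3},d^{7/4},\ldots$ bits. The same thresholds govern quadratic forms of continuous matrix functions, and the largest eigenvalue of an entire stream whose spectral ratio is in a suitable range.
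\end{abstract}

\section{Introduction}

Principal components analysis (PCA) describes data points $x_1,\ldots,x_n\in\R^d$ by the leading eigenpairs of
\begin{equation}\label{eq:A}
A=\sum_{t=1}^n x_tx_t^T .
\end{equation}
The eigenvectors are the principal components, and the eigenvalues measure the variance that they explain. A memory-restricted online algorithm sees each point once, and cannot afford to keep the $d^2$ entries of $A$.

A new point changes $A$ by a matrix of rank one, so the new eigenvalues are the roots of a secular equation~\cite{BNS}. This equation involves the entire spectrum of $A$. The ROIPCA and fROIPCA algorithms of Mitz and Shkolnisky~\cite{MS} keep $m$ eigenpairs, and substitute one number $\mu$ for all other eigenvalues. If those are within $\delta$ of $\mu$, the error of one update is $O(\delta)$~\cite{MSS}. Formulas with error $O(\delta^2)$ are also known~\cite{MSS}, but they are set aside in~\cite{MS} on the grounds that they need the full covariance matrix. This raises the question of how much memory each order of accuracy really costs.

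Three lines of work bear on this question. The first concerns eigenvectors. For independent samples, Oja's algorithm~\cite{Oja} is nearly optimal in linear memory~\cite{Jain}. For arbitrary streams in which the two largest eigenvalues have ratio $R$, Price and Xun~\cite{PX} approximate the top eigenvector in nearly linear memory once $R$ exceeds a polylogarithmic threshold. They also prove that an angle below $c/R$ requires $\Omega(d^2/R^3)$ bits, so for eigenvectors the obstacle pointed out in~\cite{MS} is real. Randomly ordered streams are treated in~\cite{KW}. The lower bounds in these works are for algorithms that output a vector.

The second line of work is matrix sketching. The error guarantee of Frequent Directions~\cite{FD} scales with the sum of the unknown eigenvalues, and so it grows with $d$ in our setting. The quadratic form $q^TAq$ can be estimated from a sketch of nearly linear size~\cite{Andoni}, and traces of powers of $A$ from sketches of subquadratic size~\cite{LNW,Brav}. Nearly tight lower bounds are known for linear sketches of the spectral and Schatten norms, and for streams with deletions~\cite{LW1,Yang}. They do not cover algorithms such as ROIPCA, which are nonlinear and never have to delete a point.

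The third line of work bounds the memory of arbitrary algorithms. For spectral sums, the bounds in~\cite{LW2,Brav} are at most linear in $d$. Superlinear bounds for statistical testing problems were recently obtained in~\cite{Pensia} by matching moments of the data distribution. The moments that we match are those of a spectral measure. We are not aware of earlier tight memory bounds for the secular equation, or for $q^TA^kq$ with $k\ge3$.

In this paper, we answer the question for eigenvalues, on worst-case streams of polynomial length and for large $d$. Let the memory be $d^\alpha$ bits, with
\begin{equation}\label{eq:alpha}
2-\frac1j<\alpha<2-\frac1{j+1},\qquad j\in\{1,2,\ldots\}.
\end{equation}
For a unit vector $q$ that arrives after the stream, this memory suffices to estimate $q^TA^kq$ for $k\le2j$. These are the moments that $j$ steps of the Lanczos method would provide. Our main result is that no algorithm has a smaller worst-case error than these moments allow. For one update with exactly known leading eigenpairs, this determines the optimal error, including its constant, and shows that it has order $\delta^{2j+1}$ (Theorem~\ref{thm:update} and Proposition~\ref{prop:order}). We also treat the largest eigenvalue of an entire stream, with no eigenpairs given. Suppose that this eigenvalue is known to lie in $[R,2R]$ and all others in $[0,1]$, where $R=d^{o(1)}$ grows faster than every power of $\log d$. Then the optimal relative error is $R^{-(2j+1)+o(1)}$ (Theorem~\ref{thm:stream}).

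Our upper bounds adapt the product-of-sketches estimator of~\cite{Brav}. The main work is in the lower bound, which hides a product of random rotations inside a Jacobi matrix. Its Fourier-analytic outline follows the hidden matching bounds~\cite{GKKRW,VY}. Spherical harmonics were used for a related communication problem in~\cite{KR}, interleaved products of unitary matrices in~\cite{AGL}, and a Gaussian coupling for hypercontractivity on compact groups in~\cite{EKLM}. The connection between secular equations, moments and quadrature is classical~\cite{GM}.

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:measure} gives upper and lower bounds for spectral measures, and Section~\ref{sec:eig} applies them to eigenvalues. The proofs are collected in the appendices.

\section{Rank-one updates}\label{sec:setup}

Let $\ell_1\ge\cdots\ge\ell_d$ be the eigenvalues of~\eqref{eq:A}, with orthonormal eigenvectors $u_1,\ldots,u_d$. The \emph{spectral measure} of a unit vector $q$ is the probability measure $\nu$ that puts mass $\ip{u_k}{q}^2$ at $\ell_k$, so that $q^Tf(A)q=\int f\,d\nu$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm. We fix an interval $\I=[\mu-\delta,\mu+\delta]$ with $0<\delta\le\mu$.

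\subsection{Rank-one update with partial spectrum}\label{sec:partial}

Consider the update $A+\rho vv^T$, where $\rho>0$ and $\norm v=1$. We assume that $\ell_1>\cdots>\ell_m>\mu+\delta$, and that all other eigenvalues lie in $\I$. Put
\[
z_k=\ip{u_k}{v},\qquad r=v-\sum_{k=1}^m z_ku_k,\qquad \zeta=\norm r^2=1-\sum_{k=1}^m z_k^2,
\]
and assume that $z_1,\ldots,z_m$ and $\zeta$ are nonzero. If $\nu$ is the spectral measure of $r/\norm r$, the secular function is
\begin{equation}\label{eq:secular}
w(t;\nu)=1+\rho\sum_{k=1}^m\frac{z_k^2}{\ell_k-t}-\rho\zeta\int_\I\frac{d\nu(x)}{t-x}.
\end{equation}
Fix $1\le i\le m$, and set $\ell_0=\infty$. The function~\eqref{eq:secular} is strictly increasing on $(\ell_i,\ell_{i-1})$. Its root there, denoted by $\gamma(\nu)$, is the $i$'th eigenvalue of $A+\rho vv^T$~\cite{BNS}. The root depends continuously on $\nu$ in the weak topology. ROIPCA replaces $\nu$ by a point mass. We denote by $\gamma_0$ the root obtained from the point mass at $\mu$.

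\subsection{Restricted memory}

An \emph{$s$-bit algorithm} has a state in $\{0,1\}^s$. When a point arrives, the new state is an arbitrary measurable function of the old state, the point, the time and a random seed. The output is a function of the last state, the seed, and any query that is revealed after the stream. The seed is independent of the input and is not charged to the memory. The numbers $n$ and $d$ and the parameters of the problem are known in advance. The algorithm has \emph{error} $\epsilon$ if, on every admissible input, its output is within $\epsilon$ of the answer with probability at least $2/3$. Our lower bounds use at most $2d$ points, and so they hold for every $n\ge2d$ by adding zero vectors.

\section{Spectral measures with restricted memory}\label{sec:measure}

\subsection{Estimating the first moments}

Algorithm~\ref{alg} keeps $j$ sketches of $A$, and obtains two moments from each of them. The matrix $A'$ in its input allows us to subtract the known part of $A$ after the stream has ended.

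\begin{algorithm}
\caption{Moments of a spectral measure from one pass}\label{alg}
\begin{algorithmic}[1]
\Require Parameters $j,\eta,\delta$; the stream; afterwards, a symmetric matrix $A'$ and a unit vector $q$.
\Ensure Estimates $\hat c_k$ of $q^TE^kq$ for $1\le k\le2j$, where $E=(A-A')/\delta$.
\State Set $b=\lceil160\,d^{1-1/j}\eta^{-2/j}\rceil$
\State Draw independent $G_1,\ldots,G_j\in\R^{b\times d}$ with $4$-wise independent uniform entries $\pm b^{-1/2}$ (if $b\ge d$, use $G_h=I$ instead)
\State During the stream, accumulate $Y_h=\sum_t(G_hx_t)x_t^T$ for $1\le h\le j$
\State Set $q_0=q$
\For{$h=1,\ldots,j$}
\State Set $Z_h=(Y_h-G_hA')/\delta$ and $q_h=Z_h^TZ_hq_{h-1}$
\State Set $\hat c_{2h-1}=q^TG_h^TZ_hq_{h-1}$ and $\hat c_{2h}=q^Tq_h$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Moments from one pass]\label{prop:upper}
Let $j\ge1$, $0<\eta<1$ and $\Lambda\ge\delta$. Assume that $\norm A\le\Lambda$ and $\norm E\le1$, and that the input is independent of $G_1,\ldots,G_j$. Algorithm~\ref{alg} can be implemented with
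\[
O_j\Big(\min\{d^2,\,d^{2-1/j}\eta^{-2/j}\}\log\frac{nd\Lambda}{\eta\delta}\Big)
\]
bits so that, with probability at least $0.9$, $|\hat c_k-q^TE^kq|\le\eta$ for all $1\le k\le2j$.
\end{proposition}

Proposition~\ref{prop:upper} is proved in Appendix~\ref{app:upper}.

\subsection{Hiding the next moment}

Call two distinct probability measures $\nu_+,\nu_-$ on $[0,\infty)$ a \emph{$p$-pair} if each has exactly $p$ support points, and their moments agree up to order $2p-2$. For $-1\le\omega\le1$, write
\[
\nu_\omega=\frac{1+\omega}2\,\nu_++\frac{1-\omega}2\,\nu_- .
\]
All of our lower bounds come from the following construction.

\begin{proposition}[Indistinguishable spectral measures]\label{prop:lower}
For every $p\ge2$ and $0<\theta_0<1$ there are $c,N_0>0$ with the following property. Let $\nu_\pm$ be a $p$-pair, let $N\ge N_0$, and let $N^{-1/2}\le\theta\le\theta_0$. There is a joint distribution of a uniform sign $\sigma$, a stream of $(4p-2)N$ points in $\R^{2pN}$, and a unit vector $q$, such that:
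\begin{enumerate}
\item The eigenvalues of $A$ are not random, and each is a support point of $\nu_+$ or $\nu_-$.
\item The spectral measure of $q$ is $\nu_\omega$, where $|\omega-\sigma\theta|\le20/\sqrt N$ with probability at least $0.98$.
\item An algorithm with at most $cN^{2-1/p}\theta^{-2/p}$ bits, which is given $q$ after the stream, guesses $\sigma$ with probability at most $0.6$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:lower} is proved in Appendix~\ref{app:lower}.

\subsection{Quadratic forms of matrix functions}

For a continuous function $f$ on $\I$, let $\mathcal E_{2j}(f)$ be the error of its best uniform approximation by polynomials of degree at most $2j$.

\begin{theorem}[Optimal error for quadratic forms]\label{thm:forms}
Fix $j\ge1$ and a continuous $f$ on $\I$. Consider estimating $q^Tf(A)q$, where the whole spectrum of $A$ lies in $\I$, the unit vector $q$ is revealed after the stream, $n\ge2d$, and $d$ is large enough.
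\begin{enumerate}
\item Every fixed error $\epsilon>\mathcal E_{2j}(f)$ is achieved with $O(d^{2-1/j}\log n)$ bits.
\item Fix $0<\beta<1$. Every algorithm with error $0<\epsilon\le\beta\,\mathcal E_{2j}(f)$ uses
\[
\Omega_{j,\beta}\Big(\min\Big\{d^2,\ d^{2-\frac1{j+1}}\big(\mathcal E_{2j}(f)/\epsilon\big)^{\frac2{j+1}}\Big\}\Big)\quad\text{bits.}
\]
\item Fix $k\ge3$, and let $p=\lceil k/2\rceil$ and $\I=[0,1]$. For all $\epsilon$ below a constant depending on $k$, the memory required to estimate $q^TA^kq$ with error $\epsilon$ is $\min\{d^2,d^{2-1/p}\epsilon^{-2/p}\}$, up to a factor $O_k(\log(n/\epsilon))$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:forms} is proved in Appendix~\ref{app:forms}. The choice $f(x)=1/(t-x)$ corresponds to the unknown term of~\eqref{eq:secular}.

\begin{remark}
The superlinear cost is caused by reading the data once. With unrestricted access to $A$, one could store $Gf(A)$ for a random sign matrix $G$ with $O(\epsilon^{-2})$ rows, and later answer with $q^TG^TGf(A)q$.
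\end{remark}

\section{Eigenvalues with restricted memory}\label{sec:eig}

\subsection{A single update}

We return to the setting of Section~\ref{sec:partial}, which is the setting of the one-step error bound in~\cite{MS}. Define
\begin{equation}\label{eq:ej}
e_j=\frac12\max|\gamma(\nu)-\gamma(\nu')|,
\end{equation}
where the maximum is over probability measures $\nu,\nu'$ on $\I$ whose moments agree up to order $2j$. The maximum exists by weak compactness, and does not depend on $d$.

\begin{theorem}[Optimal error of a rank-one update]\label{thm:update}
Fix $j\ge1$, $\epsilon>0$, and the parameters $m,i,\rho,\mu,\delta$, $(\ell_k,z_k)_{k\le m}$ of Section~\ref{sec:partial}. Consider estimating the $i$'th eigenvalue of $A+\rho vv^T$ on all inputs with these parameters, where $v$ and the exact eigenvectors $u_1,\ldots,u_m$ are revealed after the stream. Let $n\ge2d$, and let $d$ be large enough.
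\begin{enumerate}
\item Error $e_j+\epsilon$ is achieved with $O(d^{2-1/j}\log n)$ bits.
\item If $\epsilon<e_j$, then error $e_j-\epsilon$ requires $\Omega(d^{2-1/(j+1)})$ bits. This holds even if all $d$ eigenvalues of $A$ are known in advance.
\end{enumerate}
The implied constants depend only on the fixed quantities.
\end{theorem}

Theorem~\ref{thm:update} is proved in Appendix~\ref{app:update}. For $2d\le n\le d^{O(1)}$ and $\alpha$ as in~\eqref{eq:alpha}, it shows that the optimal error with $d^\alpha$ bits tends to $e_j$. The next proposition gives the order of this limit.

\begin{proposition}[Order of the optimal error]\label{prop:order}
Let $\delta\to0$ with all other parameters fixed. Then
\[
e_j=(1+O(\delta))\,\kappa\,\delta\Big(\frac{\delta}{2g}\Big)^{2j},\qquad
g=\gamma_0-\mu,\qquad
\kappa=\frac{\zeta/g^2}{\zeta/g^2+\sum_{k=1}^m z_k^2/(\ell_k-\gamma_0)^2}.
\]
\end{proposition}

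Proposition~\ref{prop:order} is proved in Appendix~\ref{app:order}.

\subsection{An entire stream}

An online algorithm does not have exact eigenpairs. For the largest eigenvalue, this assumption can be removed at the price of logarithmic factors, provided that the spectral ratio is large enough.

\begin{theorem}[Largest eigenvalue of a stream]\label{thm:stream}
Fix $j\ge1$, let $n\ge2d$ with $d$ large enough, and put $K=1+8(2+\log_2n)\log(2d)$. Consider estimating $\ell_1$, with no side information, on streams that satisfy $\ell_2\le1$ and $R\le\ell_1\le2R$ for a known $R$.
\begin{enumerate}
\item If $R\ge8K$, then error $65K^2R^{-2j}$ is achieved with $O_j(R^6d^{2-1/j}\log(nR))$ bits.
\item There is $c_j>0$ such that, for every $R\ge2$, error $c_jR^{-2j}$ requires $\Omega_j(d^{2-1/(j+1)})$ bits.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:stream} is proved in Appendix~\ref{app:stream}.

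\subsection{Time and memory complexity}

Table~\ref{tbl} lists the first steps of the tradeoff. Algorithm~\ref{alg} performs $O(jbd)$ operations per point, which is linear in $d$ for $j=1$ and fixed $\eta$. The order of the limits in the table matters. The accuracy $\eta=\delta^{2j}$, which gives error $O(\delta^{2j+1})$ by~\eqref{eq:expand} below, uses $b=O(d^{1-1/j}\delta^{-4})$. The sketch is then smaller than the covariance matrix only when $d$ is large compared with $\delta^{-4j}$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
Memory $d^\alpha$ & Error of one update & Relative error for an entire stream\\ \hline
$1<\alpha<3/2$ & $\kappa\delta^3/(4g^2)$ & $R^{-3+o(1)}$\\ \hline
$3/2<\alpha<5/3$ & $\kappa\delta^5/(16g^4)$ & $R^{-5+o(1)}$\\ \hline
$5/3<\alpha<7/4$ & $\kappa\delta^7/(64g^6)$ & $R^{-7+o(1)}$\\ \hline
\end{tabular}
\caption{Optimal worst-case errors for $2d\le n\le d^{O(1)}$. The middle column is the leading term when $d\to\infty$ and then $\delta\to0$. The last column assumes $(\log d)^{\omega(1)}\le R\le d^{o(1)}$.}\label{tbl}
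\end{table}

\section{Summary}

We determined the optimal error of a memory-restricted rank-one eigenvalue update in high dimension, when the leading eigenpairs are given and the other eigenvalues lie in a known interval. The first order equation used by ROIPCA can be improved by two orders in nearly linear memory. Each further improvement requires a larger power of $d$, and between the thresholds $d^{2-1/j}$ additional memory does not change even the constant in the limiting error.

These results concern eigenvalues and worst-case streams, and do not limit the accuracy of ROIPCA on independent samples. We leave open whether the logarithmic factors in Theorem~\ref{thm:stream} are necessary, and how that theorem extends to several eigenvalues.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

We first work in exact arithmetic. If $G_h=I$ the estimates are exact, so assume that $b<d$. Let $P_h=G_h^TG_h$, so that $\E P_h=I$. As in~\cite{AMS}, for fixed vectors $x,y$,
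\[
\E\big(x^T(P_h-I)y\big)^2=\frac1b\sum_{k\ne l}(x_k^2y_l^2+x_ky_kx_ly_l)\le\frac2b\norm x^2\norm y^2 .
\]
Summing over an orthonormal basis of vectors $x$ gives $\E\norm{P_hy}^2\le(1+2d/b)\norm y^2\le(3d/b)\norm y^2$.

Since $Z_h=G_hE$, each estimate has the form $x^TP_hE^2P_{h-1}\cdots E^2P_1Eq$, with $x=q$ or $x=Eq$. It is therefore unbiased. Its deviation from its mean is the telescoping sum
\[
\sum_{l=1}^hx^TE^{2(h-l)}(P_l-I)E^2P_{l-1}\cdots E^2P_1Eq .
\]
The terms are martingale differences, and the $l$'th has second moment at most $(2/b)(3d/b)^{l-1}$. The variance is thus at most $2j\,3^{j-1}d^{j-1}/b^j\le2j\,3^{j-1}\eta^2/160^j$. By Chebyshev's inequality, all $2j$ errors are at most $\eta/2$, except with probability $16j^23^{j-1}/160^j\le0.1$.

Now round every entry of every increment of $Y_h$ to a multiple of $\xi/n$. This changes $Z_h$ by at most $d\xi/\delta$ in norm. Each estimate is a product of at most $2j$ matrices of norm at most $\norm{G_h}_F=\sqrt d$. Hence, a choice $\xi=\eta\delta(2d)^{-O(j)}$ changes it by at most $\eta/2$. All partial sums of~\eqref{eq:A} have norm at most $\Lambda$, so the stored entries are bounded by $\sqrt d\Lambda+\xi$. Each of them takes $O_j(\log(nd\Lambda/(\eta\delta)))$ bits. \qed

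\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\subsection{The stream}

Let $J_\pm$ be the $p\times p$ Jacobi matrices of $\nu_\pm$. They are symmetric and tridiagonal, their eigenvalues are the support points of $\nu_\pm$, and the first coordinate vector $\mathbf e_1$ has spectral measure $\nu_\pm$. All entries except the last diagonal one are determined by the moments up to order $2p-2$~\cite{GM}. Exchanging the labels if necessary, which only changes the signs of $\sigma$ and $\omega$, we have
\[
J_+=J_-+2\beta\,\mathbf e_p\mathbf e_p^T,\qquad\beta>0.
\]
The positive semidefinite matrix $J_-$ has a bidiagonal Cholesky factor. Thus $J_-=B_1+\cdots+B_{p-1}+a\,\mathbf e_p\mathbf e_p^T$, where $a\ge0$, and $B_l$ is positive semidefinite and supported on the coordinates $l,l+1$.

Regard these as $2p\times2p$ matrices. For $l<p$, let $B_{2p-l}$ be the image of $B_l$ under the reflection $k\mapsto2p+1-k$. Let $B_p$ equal $\left(\begin{smallmatrix}a+\beta&\beta\\ \beta&a+\beta\end{smallmatrix}\right)$ on the coordinates $p,p+1$, and zero elsewhere. The matrix $J=\sum_{l=1}^{2p-1}B_l$ acts as $J_+$ on vectors that are even under the reflection, and as $J_-$ on odd vectors.

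Draw independent Haar matrices $O_1,\ldots,O_{2p-1}\in SO(N)$, and set
\[
T_1=I,\qquad T_{l+1}=O_lT_l,\qquad T=T_{2p},\qquad V=\diag(T_1,\ldots,T_{2p}).
\]
The matrix $A_l=V(B_l\otimes I_N)V^T$ is positive semidefinite and has rank at most $2N$. It depends only on $O_l$, because $T_{l+1}T_l^T=O_l$. We present it as a group of $2N$ points, namely the columns of $A_l^{1/2}$ in the blocks $l$ and $l+1$. The stream lists the $p$ groups with odd $l$ first, and then the $p-1$ groups with even $l$. Then $A=V(J\otimes I_N)V^T$, which proves part~1.

Draw $\sigma$ and two standard Gaussian vectors $y,y''\in\R^N$, independently of each other and of the matrices. Set
\[
y'=\sigma\theta\,Ty+\sqrt{1-\theta^2}\,y'',\qquad
q=\frac{\mathbf e_1\otimes y+\mathbf e_{2p}\otimes y'}{\sqrt{\norm y^2+\norm{y'}^2}} .
\]
The vector $V^Tq$ is proportional to
\[
(\mathbf e_1+\mathbf e_{2p})\otimes(y+T^Ty')+(\mathbf e_1-\mathbf e_{2p})\otimes(y-T^Ty').
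\]
Moreover, $\frac12\norm{y\pm T^Ty'}^2=(1\pm\sigma\theta)X_\pm$, where $X_\pm$ are independent $\chi^2_N$ variables. Hence $q$ has spectral measure $\nu_\omega$, with
\[
\omega-\sigma\theta=\frac{(1-\theta^2)(X_+-X_-)}{(1+\sigma\theta)X_++(1-\sigma\theta)X_-}.
\]
The numerator has mean zero and variance at most $4N$. The denominator has mean $2N$ and variance at most $8N$. For $N\ge800$, Chebyshev's inequality gives part~2.

\subsection{What a few bits reveal about a rotation}

We use three standard facts, for $N\ge3$.

First, let $\pi_k$ be the orthogonal representation of $SO(N)$ on spherical harmonics of degree $k$~\cite[Chapter~IX]{Vil}. It is irreducible. For $k\ge1$ its dimension is
\[
D_k=\binom{N+k-2}{k}+\binom{N+k-3}{k-1}\ge\max\{N,(N/k)^k\}.
\]
The decomposition of homogeneous polynomials into harmonic ones gives
\begin{equation}\label{eq:gen}
\sum_{k\ge0}t^k\tr\pi_k(U)=\frac{1-t^2}{\det(I-tU)},\qquad|t|<1,
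\end{equation}
and the series converges uniformly in $U$.

Second, for $|a|<1$, the joint density of two $a$-correlated standard Gaussian vectors in $\R^M$, relative to two independent ones, is
\[
\Phi_a(x,x')=(1-a^2)^{-M/2}\exp\Big(\frac{2a\ip x{x'}-a^2\norm x^2-a^2\norm{x'}^2}{2(1-a^2)}\Big).
\]
Let $Z,Z'$ be independent, with density $F$ relative to the Gaussian measure. For $0<a<1$, Gaussian hypercontractivity~\cite{Nelson} states that
\begin{equation}\label{eq:nelson}
\E\,\Phi_a(Z,Z')\le\norm F_{L^{1+a}}^2,
\end{equation}
and the right hand side is at most $\norm F_{L^\infty}^{2a}$.

Third, let $\Psi$ be $L$-Lipschitz on $SO(N)$ in the Frobenius norm. The logarithmic Sobolev inequality on $SO(N)$~\cite[Chapter~5]{Meckes} gives, under the Haar measure and with an absolute constant $C_0$,
\begin{equation}\label{eq:conc}
\E\exp\big(\lambda(\Psi-\E\Psi)\big)\le\exp(C_0\lambda^2L^2/N),\qquad\lambda\in\R.
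\end{equation}

\begin{lemma}\label{lem:level}
Let $0<\tau<1$ and $S\ge1$. Let $O\in SO(N)$ have density at most $e^S$ relative to the Haar measure, and put $W_k=\norm{\E\pi_k(O)}_F^2$. There is a constant $C$, depending only on $\tau$, such that
\[
\sum_{k\ge0}W_kt^k\le\exp\Big(C\frac{tS}{N}+Ct^2\sqrt S\Big),\qquad0<t\le\tau.
\]
\end{lemma}

\begin{proof}
Let $O'$ be an independent copy of $O$, and let $U=O^TO'$. Then $W_k=\E\tr\pi_k(U)$. Write
\[
-\log\det(I-tU)=t\tr U+\Psi(U),\qquad\Psi(U)=\sum_{l\ge2}\frac{t^l}{l}\tr U^l .
\]
By~\eqref{eq:gen} and the Cauchy--Schwarz inequality, $\sum_kW_kt^k\le(\E e^{2t\tr U}\,\E e^{2\Psi(U)})^{1/2}$. We bound the two factors separately.

A standard Gaussian $N\times N$ matrix has a polar decomposition $O_0H$, where $O_0$ is Haar on $O(N)$ and independent of $H$. By invariance under conjugation, $\E H=hI$ for a scalar $h$. We have $\E\tr H^2=N^2$ and $\E\tr H^4=N^2(2N+1)$, so H\"older's inequality gives $h^2\ge N^2/(2N+1)\ge N/3$. Let $Z=OH$ and $Z'=O'H'$, where $H'$ is a copy of $H$ and all four factors are independent. Then $Z$ and $Z'$ are independent, and have density at most $2e^S$ relative to the Gaussian measure.

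Choose $a\in(0,1)$ with $a/(1-a^2)=2t/h^2$, and note that this number is at most $6t/N$. Since $\E[\ip Z{Z'}\mid O,O']=h^2\tr U$, Jensen's inequality gives
\[
\E[\Phi_a(Z,Z')\mid O,O']\ge\exp\Big(\frac{ah^2\tr U-a^2N^2}{1-a^2}\Big)\ge\exp(2t\tr U-36t^2).
\]
Together with~\eqref{eq:nelson}, this yields
\begin{equation}\label{eq:first}
\E e^{2t\tr U}\le\exp\big(36t^2+12t(S+1)/N\big).
\end{equation}

For the second factor, put $\xi=t^2/(1-t)$. The function $\tr U^l$ is $l\sqrt N$-Lipschitz, so $\Psi$ is $\xi\sqrt N$-Lipschitz. Under the Haar measure, $\tr\pi_k$ has mean zero for all $k\ge1$, and in particular so does the trace. By Jensen's inequality and~\eqref{eq:gen}, the Haar mean of $\Psi$ is therefore at most $-\log(1-t^2)\le\xi$. The matrix $U$ has density at most $e^S$. For every $\lambda\ge1$, \eqref{eq:conc} thus gives
\[
\E e^{2\Psi(U)}\le\big(\E e^{2\lambda\Psi(U)}\big)^{1/\lambda}\le\exp\big(S/\lambda+2\xi+4C_0\lambda\xi^2\big).
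\]
For $\lambda=1+\sqrt S/\xi$, the exponent is $O_\tau(t^2\sqrt S)$. Combining this with~\eqref{eq:first} proves the lemma.
\end{proof}

Choose $C_1$ with $2C/C_1\le\log(1/\tau)$. For $k\ge1$, apply the lemma with
\[
t=\min\Big\{\tau,\ \frac{kN}{C_1S},\ \Big(\frac{k}{C_1\sqrt S}\Big)^{1/2}\Big\}.
\]
The exponent in the lemma is then at most $k\log(1/\tau)$, so $W_k\le(\tau t)^{-k}$. With $C_2=C_1/\tau^2$, we obtain
\begin{equation}\label{eq:level}
W_k^{1/k}\le\max\Big\{\tau^{-2},\ \frac{C_2S}{kN},\ \Big(\frac{C_2\sqrt S}{k}\Big)^{1/2}\Big\}.
\end{equation}

\subsection{The sign cannot be guessed}

We now prove part~3. By fixing its seed, we may assume that the $s$-bit algorithm is deterministic. Call the list of its states after each of the first $p$ groups the \emph{transcript}. A given transcript occurs exactly when $(O_1,O_3,\ldots,O_{2p-1})$ lies in a product set $\Omega_1\times\cdots\times\Omega_p$. Given the transcript, these matrices are therefore independent and uniform on the sets $\Omega_l$.

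Put $S=s+\log(100p)$. Given the preceding state, the possible sets $\Omega_l$ partition $SO(N)$ into at most $2^s$ parts. Hence, except with probability $p2^se^{-S}\le0.01$, every $\Omega_l$ has Haar measure at least $e^{-S}$. Fix a transcript with this property. Let $W_k^{(l)}$ be the quantities of Lemma~\ref{lem:level} for $O_{2l-1}$, conditioned on it.

The output is a function of the transcript, the even matrices, and $(y,y')$. Condition also on the even matrices. Let $L_\pm$ be the density of $(y,y')$ given $\sigma=\pm1$, relative to the standard Gaussian measure on $\R^{2N}$. Then $L_\pm=\E_T\Phi_{\pm\theta}(Ty,y')$, where $\E_T$ denotes the conditional expectation over the odd matrices. The sign is independent of all matrices, so the conditional probability of guessing it is at most $(1+\Delta)/2$, where $\Delta=\frac12\norm{L_+-L_-}_{L^1}$.

For a standard Gaussian vector $x$ and an orthogonal matrix $U$, Gaussian integration gives
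\begin{align*}
\E_x\Phi_a(x',x)\Phi_{a'}(x'',x)&=\Phi_{aa'}(x',x''),\\
\E_x\Phi_t(x,Ux)&=\det\big((1+t^2)I-t(U+U^T)\big)^{-1/2}=\frac1{\det(I-tU)}.
\end{align*}
Take $U=T^TT'$, where $T'$ is a conditionally independent copy of $T$. By these identities and~\eqref{eq:gen},
\begin{align*}
\Delta^2\le\frac14\norm{L_+-L_-}_{L^2}^2
&=\frac12\,\E\Big[\frac1{\det(I-\theta^2U)}-\frac1{\det(I+\theta^2U)}\Big]\\
&=\frac1{1-\theta^4}\sum_{k\text{ odd}}\theta^{2k}\norm{\E_T\pi_k(T)}_F^2 .
\end{align*}
The matrix $\E_T\pi_k(T)$ is a product in which the $p$ conditional means of $\pi_k(O_{2l-1})$ alternate with the $p-1$ matrices $\pi_k(O_{2l})$. The even matrices are Haar distributed and independent of the transcript. For a Haar matrix $O$ and fixed $M,M'$, Schur's lemma gives $\E\norm{M\pi_k(O)M'}_F^2=\norm M_F^2\norm{M'}_F^2/D_k$. Averaging over the even matrices one at a time, we get
\begin{equation}\label{eq:tv}
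\E\Delta^2\le\frac1{1-\theta_0^4}\sum_{k\ge1}\theta^{2k}D_k^{1-p}\prod_{l=1}^pW_k^{(l)} .
\end{equation}

Apply~\eqref{eq:level} with $\tau=\theta_0^{1/(2p)}$. We bound the $k$'th summand according to which entry attains the maximum.
\begin{itemize}
\item For the first entry, $D_k\ge N$ gives the bound $\theta_0^k/N$.
\item For the second entry, $D_k\ge(N/k)^k$ gives the bound $\big(\theta^2(C_2S)^p/N^{2p-1}\big)^k$.
\item For the third entry, we have $C_2\sqrt S/k\ge1$. Since $p/2\le p-1$ and $D_k\ge(N/k)^k$, we get the bound $(C_2\sqrt S/N)^{(p-1)k}$.
\end{itemize}
If $s\le cN^{2-1/p}\theta^{-2/p}$ and $N$ is large, then $S\le2cN^{2-1/p}\theta^{-2/p}\le2cN^2$. The sum in~\eqref{eq:tv} is then at most
\[
\sum_{k\ge1}\Big(\frac{\theta_0^k}N+(2cC_2)^{pk}+(C_2\sqrt{2c})^{(p-1)k}\Big).
\]
Choose $c$ small and then $N_0$ large, depending only on $p$ and $\theta_0$, so that $\E\Delta^2\le0.01$. Including the excluded transcripts, the probability of guessing $\sigma$ is at most $(1+0.1)/2+0.01<0.6$. \qed

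\section{Proof of Theorem~\ref{thm:forms}}\label{app:forms}

For part~1, write the best approximating polynomial as $\sum_{k=0}^{2j}a_k((x-\mu)/\delta)^k$. Run Algorithm~\ref{alg} with $A'=\mu I$, and output $a_0+\sum_{k\ge1}a_k\hat c_k$. With probability at least $0.9$ the error is at most $\mathcal E_{2j}(f)+\eta\sum_k|a_k|$, which is below $\epsilon$ for a small fixed $\eta$.

For part~2, let $p=j+1$. Given points $\xi_1<\cdots<\xi_{2p}$ in $\I$, consider the signed measure with weights
\begin{equation}\label{eq:divided}
\prod_{l\ne k}(\xi_k-\xi_l)^{-1}\quad\text{at }\xi_k,\qquad1\le k\le2p.
\end{equation}
It is a divided difference, so it annihilates polynomials of degree at most $2p-2$. Its weights alternate in sign. Its positive and negative parts, normalized by their common mass, thus form a $p$-pair $\nu_\pm$.

By Chebyshev's alternation theorem, we can choose the points so that the error of the best approximation of $f$ takes the values $\pm\mathcal E_{2j}(f)$ on them alternately. Replacing $f$ by $-f$ if necessary, we get
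\[
\int f\,d\nu_\omega=\int f\,d\nu_0+\omega\,\mathcal E_{2j}(f).
\]
Apply Proposition~\ref{prop:lower} with $N=\lfloor d/(2p)\rfloor$, $\theta_0=(1+\beta)/2$ and $\theta=\epsilon/\mathcal E_{2j}(f)+21/\sqrt N$. For each unused coordinate $k$, put the point $\sqrt\mu\,\mathbf e_k$ at the start of the stream. Comparing the output of an algorithm with error $\epsilon$ to $\int f\,d\nu_0$ reveals $\sigma$ with probability at least $2/3-0.02>0.6$. The algorithm therefore uses more than $cN^{2-1/p}\theta^{-2/p}$ bits, which is the stated bound.

For part~3, the upper bound follows as in part~1 with $j=p$, where $\eta$ is now proportional to $\epsilon$. The lower bound is part~2 with $j=p-1$, since $\mathcal E_{2p-2}(x^k)>0$. \qed

\section{Proof of Theorem~\ref{thm:update}}\label{app:update}

Write $c_k(\nu)=\int((x-\mu)/\delta)^k\,d\nu(x)$. There is $\eta\in(0,1)$ such that, for probability measures on $\I$,
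\[
\max_{k\le2j}|c_k(\nu)-c_k(\nu')|\le2\eta\quad\Longrightarrow\quad|\gamma(\nu)-\gamma(\nu')|\le2e_j+2\epsilon .
\]
Otherwise, a weak limit of counterexamples as $\eta\to0$ would contradict~\eqref{eq:ej}. Run Algorithm~\ref{alg} with this $\eta$, with $q=r/\norm r$, and with $A'=\mu I+\sum_{k\le m}(\ell_k-\mu)u_ku_k^T$. Then $\norm E\le1$, and $q^TE^kq=c_k(\nu)$ for the true measure $\nu$. Output the midpoint of the range of $\gamma$ over all probability measures on $\I$ whose moments $c_1,\ldots,c_{2j}$ are within $\eta$ of the estimates, or zero if there are none. With probability at least $0.9$ the true measure is one of them, and then the error is at most $e_j+\epsilon$. This proves part~1.

For part~2, let $\nu\ne\nu'$ attain the maximum in~\eqref{eq:ej}. Each of them has at least $p=j+1$ support points. Indeed, if one were supported on at most $j$ points, the square of the polynomial vanishing there would have integral zero under both. The two measures would then be supported on these points, and their common moments would make them equal.

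We use the following property of the two Gauss--Radau rules of such a measure~\cite[Chapter~6]{GM}. They are probability measures $\nu_-$ and $\nu_+$ on $\I$ with $p$ support points each, including the left and the right endpoint, respectively. They reproduce the moments up to order $2j$ and are determined by them. Moreover, $\int f\,d\nu_-\le\int f\,d\nu\le\int f\,d\nu_+$ for every smooth $f$ with $f^{(2j+1)}\ge0$ on $\I$.

The rules are the same for $\nu$ and $\nu'$. Taking $f(x)=1/(t-x)$ in~\eqref{eq:secular}, we see that both $\gamma(\nu)$ and $\gamma(\nu')$ lie in $[\gamma(\nu_-),\gamma(\nu_+)]$. Thus $\nu_\pm$ is a $p$-pair with $\gamma(\nu_+)-\gamma(\nu_-)\ge2e_j$. By continuity, there is a fixed $\theta\in(0,1)$ such that, for both signs $\sigma$,
\[
\sigma\omega\ge2\theta-1\quad\Longrightarrow\quad|\gamma(\nu_\omega)-\gamma(\nu_\sigma)|<\epsilon .
\]

Start the stream with the points $\sqrt{\ell_k}\,\mathbf e_k$ for $k\le m$. Reserve $2pN$ other coordinates, where $N=\lfloor(d-m)/(2p)\rfloor$, and add $\sqrt\mu\,\mathbf e_k$ for every remaining coordinate. On the reserved coordinates, use the stream and the vector $q$ of Proposition~\ref{prop:lower} with $\theta_0=\theta$. Set $v=\sum_{k\le m}z_k\mathbf e_k+\sqrt\zeta\,q$.

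This input is admissible. Neither the spectrum of $A$ nor its $m$ leading eigenvectors are random, so revealing them gives no information. The updated eigenvalue is $\gamma(\nu_\omega)$. For large $d$, the output of an algorithm with error $e_j-\epsilon$ is at distance less than $e_j$ from $\gamma(\nu_\sigma)$ with probability at least $2/3-0.02>0.6$. Such an output identifies $\sigma$. Hence the algorithm uses $\Omega(d^{2-1/p})$ bits. \qed

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

Replacing $\nu$ by the point mass at $\mu$ changes $w$ and $\partial_tw$ by $O(\delta)$, uniformly in $\nu$ and in $t$ near $\gamma_0$. For the point mass, $\partial_tw=\rho\zeta/(\kappa g^2)$ at $t=\gamma_0$. It follows that $\gamma(\nu)=\gamma_0+O(\delta)$. By the mean value theorem and a geometric series,
\begin{equation}\label{eq:expand}
\begin{aligned}
\gamma(\nu)-\gamma(\nu')&=(1+O(\delta))\,\kappa g^2\int\frac{d(\nu-\nu')(x)}{\gamma(\nu')-x}\\
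&=(1+O(\delta))\,\kappa g^2\sum_{k\ge1}\frac{\delta^k\,(c_k(\nu)-c_k(\nu'))}{(\gamma(\nu')-\mu)^{k+1}} .
\end{aligned}
\end{equation}
Suppose that the moments agree up to order $2j$. The first $2j$ terms vanish, and the terms with $k\ge2j+2$ contribute $O(\delta^{2j+2})$. The monic Chebyshev polynomial of degree $2j+1$ has uniform norm $4^{-j}$ on $[-1,1]$, so $|c_{2j+1}(\nu)-c_{2j+1}(\nu')|\le2\cdot4^{-j}$. Equality holds for the pair~\eqref{eq:divided} built on its $2j+2$ extremal points, mapped to $\I$. Substituting in~\eqref{eq:expand} and dividing by two proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:stream}}\label{app:stream}

\subsection{The upper bound}

We use a prefix of the stream to find a rough approximation of $u_1$, improve it by one power step on the remaining points, and then estimate its moments. The first stage is Oja's algorithm with the growth test of Price and Xun~\cite{PX}. The estimates~\eqref{eq:oja} and~\eqref{eq:growth} are versions of their Lemmas~2.1 and~2.6, and we include short proofs.

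Let $P=I-u_1u_1^T$ and $h=1/(2+\log_2n)$. The Gram matrix of the vectors $Px_t$ has norm $\ell_2\le1$. Put $M_0=I$ and $M_t=(I+hx_tx_t^T)M_{t-1}$, and let $A^{(t)}=\sum_{k\le t}x_kx_k^T$. For a unit vector $y_0$, let $y_t=M_ty_0$ and $a_t=\ip{x_t}{y_{t-1}}$. Then
\begin{equation}\label{eq:oja}
\norm{y_t}^2\ge1+2h\sum_{k\le t}a_k^2,\qquad
\norm{P(y_t-y_0)}\le h\Big(\sum_{k\le t}a_k^2\Big)^{1/2}\le\frac12\norm{y_t}.
\end{equation}

Call a point \emph{light} if $h\norm{x}^2\le1$. We claim that if $x_1,\ldots,x_t$ are light, then
\begin{equation}\label{eq:growth}
\norm{A^{(t)}}\le1+8h^{-1}\log\norm{M_t}.
\end{equation}
To see this, take $y_0=u_1$. By~\eqref{eq:oja}, $\ip{u_1}{y_k}^2\ge\frac34\norm{y_k}^2$. Also,
\[
\ip{u_1}{y_{k-1}}\ip{x_k}{u_1}=a_k-h\sum_{l<k}\ip{Px_k}{Px_l}\,a_l .
\]
By repeated halving, the strictly lower triangular part of the Gram matrix is a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices with disjoint rows and columns. Its norm is thus at most $1/h$. It follows that $\sum_{k\le t}\ip{u_1}{y_{k-1}}^2\ip{x_k}{u_1}^2\le4\sum_{k\le t}a_k^2$, and so
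\[
\norm{y_t}^2\ge1+\frac{3h}8\sum_{k\le t}\norm{y_{k-1}}^2\ip{x_k}{u_1}^2 .
\]
By induction, $\norm{y_t}^2\ge\prod_{k\le t}(1+\frac{3h}8\ip{x_k}{u_1}^2)$. For light points, this product is at least $\exp(\frac h4u_1^TA^{(t)}u_1)$. Since $A^{(t)}$ is positive semidefinite, $\norm{A^{(t)}}\le u_1^TA^{(t)}u_1+\norm{PA^{(t)}P}$, and~\eqref{eq:growth} follows.

The algorithm starts from a uniformly random unit vector $y_0$. It stops updating $y_t$ at the first time $t_0$ at which $x_{t_0}$ is not light or $\norm{y_{t_0-1}}\ge5$. In the first case it sets $\tilde q=x_{t_0}/\norm{x_{t_0}}$, and then $\norm{P\tilde q}^2\le h\le1/2$. Otherwise it sets $\tilde q=y_{t_0-1}/\norm{y_{t_0-1}}$, and then $\norm{P\tilde q}\le0.7$ by~\eqref{eq:oja}. In both cases $|\ip{\tilde q}{u_1}|\ge0.7$.

Let $t_*$ be the first $t\le n$ at which $x_t$ is not light or $\norm{M_{t-1}}\ge d$, with $t_*=n+1$ if there is none. This time does not depend on $y_0$. For $t<t_*$ we have $\norm{M_t}\le2d$, so~\eqref{eq:growth} gives $\norm{A^{(t_*-1)}}\le K<R$. In particular, $t_*\le n$. If $\norm{M_{t_*-1}}\ge d$, then $\norm{M_{t_*-1}y_0}\ge6$ except with probability $O(d^{-1/2})$. Outside this exceptional event, $t_0\le t_*$ and $\norm{A^{(t_0-1)}}\le K$.

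This stage tolerates rounding. An error made at time $k$ is multiplied by $M_tM_k^{-1}$, whose norm is at most $2d$ for $k\le t<t_*$. Thus $O(\log n)$ bits per coordinate keep $y_t$ and $\tilde q$ accurate to $0.01$. We still have $t_0\le t_*$, and $|\ip{\tilde q}{u_1}|\ge1/2$.

From time $t_0$ on, accumulate $\sum_{t\ge t_0}x_t\ip{x_t}{\tilde q}=(A-A^{(t_0-1)})\tilde q$, using $O(\log(nR))$ bits per coordinate. Including rounding, the result is within $2K$ of $\ell_1\ip{u_1}{\tilde q}u_1$. Let $q$ be its normalization, and let $\phi$ be the angle between $q$ and the line of $u_1$. Then
\[
\tan\phi\le\frac{2K}{R/2-2K}\le\frac{8K}R\le1 .
\]
Expanding $q$ in the eigenvectors of $A$, we get
\[
0\le\ell_1-\frac{q^TA^{2j}q}{q^TA^{2j-1}q}\le\frac{\ell_1\sin^2\phi}{\ell_1^{2j-1}\cos^2\phi}\le64K^2R^{-2j}.
\]
In parallel, run Algorithm~\ref{alg} on the whole stream with independent randomness and $E=A/(2R)$, and query it with $q$. The two moments that we need lie in $[2^{-2j-1},1]$. If $\eta$ is a small enough multiple of $R^{-2j-1}$, depending on $j$, then with probability at least $0.9$ the output $2R\,\hat c_{2j}/\hat c_{2j-1}$ is within $R^{-2j}$ of the ratio above. Since $\eta^{-2/j}=O_j(R^6)$, Proposition~\ref{prop:upper} gives part~1.

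\subsection{The lower bound}

Let $p=j+1$, and let $\nu_\pm$ be the pair~\eqref{eq:divided} on $2p$ equally spaced points of $[0,1]$. By partial fractions, there is $a>0$, depending only on $j$, such that
\[
F_\omega(t):=\int\frac{d\nu_\omega(x)}{t-x}=F_0(t)+\frac{a\,\omega}{\prod_{k=1}^{2p}(t-\xi_k)} .
\]
Take the stream of Proposition~\ref{prop:lower} with $N=\lfloor d/(2p)\rfloor$ and $\theta=\theta_0=1/2$, and append the point $\sqrt R\,q$. By interlacing, the second eigenvalue of the resulting matrix is at most $1$. Its largest eigenvalue $\lambda(\omega)$ lies in $[R,R+1]$, and solves $F_\omega(\lambda)=1/R$. On this interval $0<-F_\omega'\le(R-1)^{-2}$. Hence, for $R\ge2$,
\[
\lambda'(\omega)\ge a\,(R-1)^2(R+1)^{-2p}\ge a'R^{-2j},
\]
where $a'>0$ depends only on $j$. For large $d$, we have $\sigma\omega\ge1/4$ with probability at least $0.98$. Comparing the output of an algorithm with error $a'R^{-2j}/5$ to $\lambda(0)$ therefore reveals $\sigma$ with probability greater than $0.6$. By Proposition~\ref{prop:lower}, the algorithm uses $\Omega_j(d^{2-1/p})$ bits. \qed

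\end{document}
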